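# A short proof of exactness for a class of smooth penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma and Zhou studied a class of smooth penalty functions, with an auxiliary variable $\varepsilon$, for problems with equality and box constraints. They proved that, for large penalty parameters, every local minimizer with finite value has $\varepsilon=0$ and yields a local minimizer of the original problem. Their assumptions are a bounded objective gradient on a level set of the constraints, an extended Mangasarian-Fromovitz constraint qualification, and a positive lower bound on the derivative of the term penalizing $\varepsilon$. We prove this theorem under the same assumptions by computing one directional derivative, without multipliers. If the objective grows at most in proportion to the constraint violation along feasible Newton directions, the same computation gives an explicit, sharp bound for the penalty parameter.

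**Keywords** Nonlinear programming · Exact penalty function · Constraint qualifications · Newton direction

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

An exact penalty function reduces a constrained problem to a simpler one with a finite penalty parameter. The classical functions of this kind are nonsmooth or contain derivatives of the data. Huyer and Neumaier [5] obtained smoothness, away from $\varepsilon=0$, by adding a variable $\varepsilon$ to the problem

$$(P)\qquad \min\ f(x)\quad \text{s.t. } F(x)=0,\quad x\in[u,v].$$

Here $[u,v]\subset\mathbb R^n$ is a box whose bounds may be infinite, and $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ are continuously differentiable on an open set $D\supset[u,v]$. A variant of their function appears in [6].

Wang, Ma and Zhou [8] extended the construction to a class containing both barrier and exterior penalties. Their exactness theorem [8, Theorem 3.1] excludes all finite-valued local minimizers with $\varepsilon>0$ once the penalty parameter is large. It assumes a gradient bound and a constraint qualification along sequences, and needs no compactness. The proof uses three lemmas, the KKT system of the penalty problem, and a limit of normalized multiplier estimates.

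Dolgopolik [1,2] later found short proofs of two related properties: exactness at a given local solution of $(P)$, and exactness for global minimizers. These properties do not rule out other local minimizers with $\varepsilon>0$ (see Remark 3.2). In [3] he treated the absence of infeasible stationary points for general parametric penalty functions on metric spaces, by means of a calculus of rates of steepest descent, and applied his theory to functions of Huyer-Neumaier type. That work is the closest to ours in spirit, and we do not aim at its generality.

Our contributions are the following.

(i) We give a self-contained proof of [8, Theorem 3.1] under its original assumptions (see Theorem 3.1). The idea is to move $x$ and $\varepsilon$ together, along the Newton direction of the system $F(x)=0$, $\varepsilon=0$. To first order, $F(x)-\varepsilon\omega$ and $\varepsilon$ then shrink by the same factor, so both penalty terms in (2.2) below decrease at once.

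(ii) Suppose that the derivative of $f$ along feasible Newton directions is at most $\lambda\|F(x)\|$ on the relevant level set. We then obtain an explicit penalty threshold in terms of $\lambda$, and show that it cannot be lowered (see Theorem 4.1 and Example 4.1).

Several ingredients are known. Directions that solve the linearized constraints were used by Han [4] to decrease a nonsmooth exact penalty function. The perturbation of the Mangasarian-Fromovitz vector in (3.4) is an elementary case of the stability of regular systems studied by Robinson [7]. The first inequality in (3.3) corresponds to the minimization over $\varepsilon$ in [2]. Our contribution is the joint direction and the scaling that combine them into a short argument.

Section 2 recalls the penalty functions and the constraint qualification. Section 3 proves the exactness theorem, and Section 4 gives the threshold.

## 2 The class of penalty functions

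The definitions in this section come from [8]. Norms are Euclidean, and $F'(x)$ is the $m\times n$ Jacobian of $F$. Fix $\omega\in\mathbb R^m$, $\bar\varepsilon>0$ and $a\in(0,+\infty]$.

Let $\phi:[0,a)\to[0,+\infty)$ be convex and continuously differentiable, with $\phi(0)=0$ and $c:=\phi'(0)>0$. By convexity,

$$\phi(t)\le t\phi'(t)\quad\text{and}\quad \phi'(t)\ge c\qquad\text{for all } t\in[0,a). \tag{2.1}$$

Let $\beta:[0,\bar\varepsilon]\to[0,+\infty)$ be continuous, with $\beta(0)=0$, and continuously differentiable on $(0,\bar\varepsilon]$. Write $\Delta(x,\varepsilon)=\|F(x)-\varepsilon\omega\|^2$, and for $\sigma>0$ put

$$\widetilde f_\sigma(x,\varepsilon)=\begin{cases} f(x), & \text{if } \varepsilon=0,\ F(x)=0,\\ f(x)+\dfrac{\phi(\Delta(x,\varepsilon))}{2\varepsilon}+\sigma\beta(\varepsilon), & \text{if } \varepsilon>0,\ \Delta(x,\varepsilon)<a,\\ +\infty, & \text{otherwise.}\end{cases} \tag{2.2}$$

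The penalty problem is

$$(\widetilde P_\sigma)\qquad \min\ \widetilde f_\sigma(x,\varepsilon)\quad\text{s.t. } (x,\varepsilon)\in[u,v]\times[0,\bar\varepsilon].$$

If $(x,\varepsilon)$ is feasible for $(\widetilde P_\sigma)$ and has finite value, then the triangle inequality places $x$ in

$$D_F=\{x\in[u,v] : \|F(x)\|\le\sqrt a+\bar\varepsilon\|\omega\|\}.$$

Describe the box by $g_j(x)\le0$, $j\in J$, where the $g_j$ are the functions $u_i-x_i$ and $x_i-v_i$ belonging to the finite bounds. Their gradients $\nabla g_j$ are constant. A vector $d$ is a *feasible direction* at $x\in[u,v]$ if $x+sd\in[u,v]$ for all small $s\ge0$. This holds whenever $\nabla g_j^Td\le0$ for every $j$ with $g_j(x)=0$.

For these constraints, [8, Definition 2.2] reads as follows.

**Definition 2.1** A sequence $\{x^k\}$ satisfies the *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ) if there are a matrix $A$ and a vector $p$ such that, along some subsequence,

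1. $F'(x^k)\to A$ and $\operatorname{rank}A=m$;
2. $Ap=0$, and $\nabla g_j^Tp<0$ for every $j$ with $\limsup_k g_j(x^k)\ge0$.

The usual MFCQ at a point $x\in[u,v]$ is this condition for the constant sequence $x^k=x$.

## 3 Exact penalty property

The hypotheses of [8, Theorem 3.1] are the following.

**Assumption (A)**

$(A_1)$ There is $L$ such that $\|\nabla f(x)\|\le L$ for all $x\in D_F$.

$(A_2)$ If $\sigma_k\to+\infty$ and $(x^k,\varepsilon_k)$ is a local minimizer of $(\widetilde P_{\sigma_k})$ with finite value, then $\{x^k\}$ satisfies EMFCQ.

$(A_3)$ There is $\beta_1>0$ such that $\beta'(\varepsilon)\ge\beta_1$ for all $\varepsilon\in(0,\bar\varepsilon]$.

**Lemma 3.1** *Assume $(A_3)$, and let $(x,\varepsilon)$ be a local minimizer of $(\widetilde P_\sigma)$ with finite value and $\varepsilon>0$. Put $r=F(x)-\varepsilon\omega$. Then every feasible direction $d$ at $x$ with $F'(x)d=-F(x)$ satisfies*

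$$\nabla f(x)^Td\ \ge\ \frac{c\|r\|^2}{2\varepsilon}+\sigma\beta_1\varepsilon. \tag{3.1}$$

*Proof* For small $s\ge0$, the point $(x+sd,(1-s)\varepsilon)$ lies in $[u,v]\times(0,\bar\varepsilon]$ and satisfies $\Delta<a$. The derivative of $F(x+sd)-(1-s)\varepsilon\omega$ at $s=0$ is $-F(x)+\varepsilon\omega=-r$, so that of $\Delta$ is $-2\|r\|^2$. With $t=\|r\|^2$, local minimality gives

$$0\le\frac{d}{ds}\widetilde f_\sigma\big(x+sd,(1-s)\varepsilon\big)\Big|_{s=0^+}=\nabla f(x)^Td-\frac{2t\phi'(t)-\phi(t)}{2\varepsilon}-\sigma\varepsilon\beta'(\varepsilon).$$

Now $2t\phi'(t)-\phi(t)\ge ct$ by (2.1), and $\beta'(\varepsilon)\ge\beta_1$. □

**Theorem 3.1** (Wang, Ma and Zhou [8]) *Let Assumption (A) hold. For all sufficiently large $\sigma$, every local minimizer $(x^*,\varepsilon^*)$ of $(\widetilde P_\sigma)$ with finite value has $\varepsilon^*=0$, and $x^*$ is a local minimizer of $(P)$.*

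*Proof* Suppose that $\sigma_k\to+\infty$ and that $(x^k,\varepsilon_k)$ are local minimizers of $(\widetilde P_{\sigma_k})$ with finite value and $\varepsilon_k>0$. Take the subsequence, the matrix $A$ and the vector $p$ provided by $(A_2)$. Multiply $p$ by a positive number so that $L\|p\|<1$. Put

$$A_k=F'(x^k),\qquad r_k=F(x^k)-\varepsilon_k\omega,\qquad \rho_k=\frac{c\|r_k\|^2}{2\varepsilon_k}+\sigma_k\beta_1\varepsilon_k>0. \tag{3.2}$$

The arithmetic-geometric mean inequality and the definition of $\rho_k$ give

$$\rho_k\ge\sqrt{2c\beta_1\sigma_k}\,\|r_k\|\qquad\text{and}\qquad\rho_k\ge\sigma_k\beta_1\varepsilon_k. \tag{3.3}$$

Hence $F(x^k)/\rho_k=(r_k+\varepsilon_k\omega)/\rho_k\to0$. Since $A_k\to A$, $\operatorname{rank}A=m$ and $Ap=0$, the vectors

$$d_k=p-A_k^T(A_kA_k^T)^{-1}\big(A_kp+F(x^k)/\rho_k\big) \tag{3.4}$$

are defined for large $k$, converge to $p$, and satisfy $A_k(\rho_kd_k)=-F(x^k)$.

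Every constraint $g_j$ that is active at infinitely many $x^k$ has $\nabla g_j^Tp<0$. As $J$ is finite and $d_k\to p$, the direction $\rho_kd_k$ is feasible at $x^k$ for large $k$. Lemma 3.1 gives $\nabla f(x^k)^T(\rho_kd_k)\ge\rho_k$. Since $x^k\in D_F$, we arrive at the contradiction

$$1\le\nabla f(x^k)^Td_k\le L\|d_k\|\to L\|p\|<1.$$

Thus $\varepsilon^*=0$ for large $\sigma$. Finally, $\widetilde f_\sigma(\cdot,0)$ equals $f$ where $F=0$ and is $+\infty$ elsewhere. So if $(x^*,0)$ is a local minimizer with finite value, then $x^*$ is a local minimizer of $(P)$. □

The compact case follows at once. For $\phi(t)=t/(1-qt)$ and $a=1/q$, with $q>0$, it is the setting of [5, Theorem 2.1].

**Corollary 3.1** ([8, Corollary 3.1]) *Suppose that $(A_3)$ holds, $D_F$ is bounded, and MFCQ holds at every point of $D_F$. Then the conclusion of Theorem 3.1 is valid.*

*Proof* The set $D_F$ is compact, which gives $(A_1)$. Any sequence in $D_F$ has a subsequence converging to some $\bar x\in D_F$. Along it, Definition 2.1 holds with $A=F'(\bar x)$ and the vector $p$ from MFCQ at $\bar x$. This gives $(A_2)$. □

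*Remark 3.1* The proof in [8] treats the two variables separately. Stationarity in $\varepsilon$ is used to show that the multiplier estimates $\phi'(\|r_k\|^2)r_k/\varepsilon_k$ are unbounded [8, Lemmas 3.1 and 3.3]. One then fixes the active bounds along a subsequence, normalizes these estimates, and extracts a limit. Stationarity in $x$ and a sign argument force this limit to vanish, which is a contradiction. Above, the single inequality (3.1) replaces the KKT system and both lemmas. No multiplier or compactness argument appears, and the only subsequence is the one supplied by the hypothesis.

*Remark 3.2* The exactness properties established in [1,2] do not imply the conclusion of Theorem 3.1. On $\mathbb R$, take $f=0$, $F(x)=x^3-3x+3$, $\omega=0$, $\phi(t)=2t$ and $\beta(\varepsilon)=\varepsilon$. For every $\sigma>0$, the only global minimizer of $(\widetilde P_\sigma)$ is $(x^*,0)$, where $x^*$ is the real zero of $F$. Yet near $x=1$ we have

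$$F(x)^2/\varepsilon+\sigma\varepsilon\ge2\sqrt\sigma\,F(x)\ge2\sqrt\sigma,$$

with equality at $(1,\sigma^{-1/2})$. This point is therefore a local minimizer for all large $\sigma$. Assumption $(A_2)$ fails here, since $F'(1)=0$.

## 4 An explicit penalty parameter

When the derivative of $f$ along Newton directions has a uniform bound, Lemma 3.1 shows how large $\sigma$ must be.

**Theorem 4.1** *Assume $(A_3)$. Let $\lambda\ge0$, and suppose that each $x\in D_F$ has a feasible direction $d$ with $F'(x)d=-F(x)$ and $\nabla f(x)^Td\le\lambda\|F(x)\|$. Then the conclusion of Theorem 3.1 holds for every*

$$\sigma>\sigma^*:=\frac1{\beta_1}\left(\frac{\lambda^2}{2c}+\lambda\|\omega\|\right).$$

*Proof* Let $(x,\varepsilon)$ be a local minimizer with finite value and $\varepsilon>0$, and put $\tau=\|F(x)-\varepsilon\omega\|/\varepsilon$. Then $\|F(x)\|\le\varepsilon(\tau+\|\omega\|)$. Dividing (3.1) by $\varepsilon$ gives

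$$\sigma\beta_1\le\lambda\|\omega\|+\lambda\tau-\frac c2\tau^2\le\lambda\|\omega\|+\frac{\lambda^2}{2c},$$

that is, $\sigma\le\sigma^*$. The statement about $(P)$ follows as in Theorem 3.1. □

For $\phi(t)=2t$ and $\beta(\varepsilon)=\varepsilon$, the threshold is $\lambda^2/4+\lambda\|\omega\|$. Dolgopolik [2, Remark 3] obtained the same expression as a sharp bound for global exactness, with $\lambda$ the exact penalty parameter of the nonsmooth penalty function. Under the hypothesis of Theorem 4.1, it covers all local minimizers with finite value. The next example shows that $\sigma^*$ cannot be lowered.

*Example 4.1* Let $n=m=1$, $\lambda>0$, $\omega\ge0$ and $b=\bar\varepsilon(\omega+\lambda/c)$. Take

$$f(x)=-\lambda x,\quad F(x)=x,\quad [u,v]=[-b,b],\quad \phi(t)=ct,\quad\beta(\varepsilon)=\beta_1\varepsilon,$$

with $a=+\infty$. The hypothesis of Theorem 4.1 holds with $d=-x$. For $\varepsilon>0$, completing the square gives

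$$\widetilde f_\sigma(x,\varepsilon)=\frac c{2\varepsilon}\Big(x-\varepsilon\big(\omega+\lambda/c\big)\Big)^2+\beta_1(\sigma-\sigma^*)\varepsilon,$$

while the only finite value with $\varepsilon=0$ is $\widetilde f_\sigma(0,0)=0$. Hence, for every $\sigma\in(0,\sigma^*]$, the point $(b,\bar\varepsilon)$ is a global minimizer of $(\widetilde P_\sigma)$, although $F(b)\ne0$.
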